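\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\CalC}{\mathcal{C}}
\newcommand{\CalS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Phase shifts and ReLU Riesz bases\\ of Sobolev spaces beyond smoothness one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schneider, Ullrich, and Vyb\'\i ral proved that the dilated triangle waves, which are small ReLU networks, form a Riesz basis of the periodic Sobolev spaces $W^s([0,1]^d)$ for $s<1$. They conjectured that this fails for $s\ge1$. We show that it fails for the dilates of every finite set of piecewise linear functions, but that the barrier can be passed by changing only the biases in the first layer of the networks. For every $s<1.311\ldots$, suitably shifted triangle waves form a Riesz basis of $W^s([0,1]^d)$ with constants independent of $d$. Waves with $M$ breakpoints reach $s=3/2-1/M$. If their number tends to infinity, however slowly, a single system covers all Sobolev spaces with $s<3/2$ and all Barron classes with $s<1$, and both ranges are optimal. We also give matching upper and lower bounds for the best condition number with many breakpoints. The shifts are found by the method of interlacing polynomials, applied to a matrix pencil.

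\medskip
{\em MSC2020 Math Subject Classifications:} 42C15, 68T07, 46E35, 15A42.
\end{abstract}

\section{Introduction}

Daubechies, DeVore, Foucart, Hanin, and Petrova \cite{DD} proposed to replace the cosine and the sine by the triangle waves
\[
\CalC(x):=1-4\operatorname{dist}(x,\Z)\qquad\text{and}\qquad \CalS(x):=\CalC(x-1/4).
\]
Their integer dilates are computed exactly by artificial neural networks (ANNs) of width two and logarithmic depth with the activation function $\ReLU(x)=\max\{x,0\}$. Schneider and Vyb\'\i ral \cite{SV} introduced the multivariate system
\[
\cR_d:=\{1\}\cup\{\CalC(k\cdot x),\ \CalS(k\cdot x)\colon k\in\Z^d,\ k\succ0\},
\]
where we write $k\succ 0$ if $k$ is lexicographically positive. By \cite{DD,SV}, it is a Riesz basis of $L_2([0,1]^d)$. Recall that a family $(f_i)$ in a real Hilbert space is a Riesz basis if its span is dense and
\begin{equation}\label{eq:Riesz}
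c\sum_i\alpha_i^2\le\Bigl\|\sum_i\alpha_if_i\Bigr\|^2\le C\sum_i\alpha_i^2
\end{equation}
holds with some $c,C>0$ for all finitely supported sequences $(\alpha_i)$.

\medskip

Schneider, Ullrich, and Vyb\'\i ral \cite{SUV} showed that $\cR_d$, after normalization, is a Riesz basis of $W^s([0,1]^d)$ for $0\le s<1$, with constants independent of $d$. They proved an $\ell_1$-analogue for the Barron classes $\BB^s([0,1]^d)$ and deduced approximation and sampling results for deep networks. The elements of $\cR_d$ belong to $W^s$ for all $s<3/2$. Nevertheless, the result of \cite{SUV} stops just short of $W^1$, the energy space of second order elliptic problems, because it needs the convergence of $\sum_n n^s|\widehat\CalC(n)|$. In \cite[Remark 1]{SUV} it is conjectured that the result is false for $1\le s<3/2$, and \cite[Section 4.2]{SUV} asks for an extension of the technique to higher smoothness.

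Later work has treated $\cR_d$ in $L_q$ \cite{KLSV} and has found its optimal constants in $L_2$ \cite{ACFS,BS}. Moreover, \cite{ACFS} characterizes all Riesz bases formed by the dilates of two fixed functions, extending a theorem of Hedenmalm, Lindqvist, and Seip \cite{HLS}. We shall see that no system of this kind with piecewise linear generators can reach $s=1$.

\medskip

Our main aim is to show that the triangle waves do reach $s=1$, and go well beyond it, once every frequency has its own phase. For a real sequence $\theta=(\theta_j)_{j\in\N}$, let
\begin{equation}\label{eq:shifted}
\cR_d^\theta:=\{1\}\cup\bigl\{\CalC(k\cdot x+\theta_{\gcd(k)}),\ \CalS(k\cdot x+\theta_{\gcd(k)})\colon k\in\Z^d,\ k\succ0\bigr\},
\end{equation}
where $\gcd(k)=\gcd(k_1,\dots,k_d)$. For the trigonometric system, such a shift would only rotate each pair of basis functions. Here it also acts on the higher harmonics, and it can prevent the harmonics of different basis functions from adding up. Let $s_4=1.311\ldots$ be the solution of
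\begin{equation}\label{eq:s4}
\sum_{n=3,5,7,\dots}n^{2s-4}=1 .
\end{equation}
We prove in Section \ref{sec:bases} that \emph{for every $0\le s<s_4$ there is a sequence $\theta$ for which the normalized system $\cR_d^\theta$ is a Riesz basis of $W^t([0,1]^d)$ for all $0\le t\le s$ and all $d$, with constants depending only on $s$.} This follows from a general criterion: good phases exist as soon as the first harmonic carries more than half of the squared $W^s$-norm of a wave that is slightly smoother than $W^s$. With polygonal waves in place of triangle waves, we obtain the whole range $s<3/2$. The exact statements are Theorems \ref{thm:uni}, \ref{thm:multi}, and \ref{thm:Barron}.

The proof uses the interlacing polynomials of Marcus, Spielman, and Srivastava \cite{MSS1,MSS2}. This method controls one extreme eigenvalue, whereas \eqref{eq:Riesz} asks for two. We apply it to a matrix pencil that compares two different Sobolev norms, and we recover both inequalities in \eqref{eq:Riesz} by interpolation.

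\medskip

Section \ref{sec:lower} contains the lower bounds. For $s\ge1$, no Riesz basis of $W^s$ can be selected from the dilates of finitely many piecewise linear functions. Thus the conjecture of \cite{SUV} holds, and infinitely many different phases are needed in \eqref{eq:shifted}. Independent random phases fail almost surely. We also show that the best condition number with $M$ breakpoints per period exceeds one by a quantity of order $M^{s-2}/\sqrt{3-2s}$, provided this quantity is small. Section \ref{sec:ANN} gives the consequences for ANNs, and Section \ref{sec:discussion} compares the results with earlier work and lists what remains open.

\section{Riesz bases of shifted waves}\label{sec:bases}

Unless stated otherwise, functions are real-valued and have period one in each variable. We write $e(x)=e^{2\pi ix}$ and use the norms
\[
\|f\|_{W^s}^2=|\hat f(0)|^2+\sum_{m\ne0}\|m\|_2^{2s}|\hat f(m)|^2,
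\qquad
\|f\|_{\BB^s}=|\hat f(0)|+\sum_{m\ne0}\|m\|_2^{s}|\hat f(m)|,
\]
where $\hat f(m)$, $m\in\Z^d$, are the Fourier coefficients of $f$. By $W_0^s$ we denote the subspace of functions with mean zero. It is the orthogonal complement of the constants.

We call $g\in L_2([0,1])$ a \emph{wave} if $g(x+1/2)=-g(x)$, that is, if $\hat g(n)=0$ for even $n$. Given waves $(g_j)_{j\in\N}$ and phases $(\theta_j)_{j\in\N}$, we put for $k\succ0$
\begin{equation}\label{eq:uv}
u_k(x):=g_j(k\cdot x+\theta_j),\qquad v_k(x):=g_j(k\cdot x+\theta_j-1/4),\qquad\text{where } j=\gcd(k).
\end{equation}
The choice $g_j=\CalC$ gives \eqref{eq:shifted}. The main work is needed for $d=1$, where $j=k$.

\subsection{Univariate Sobolev classes}

\begin{thm}\label{thm:uni}
Let $0\le s<r<\infty$, let $a_n\ge 0$ for $n\ge2$, and put $\rho(t):=\sum_{n\ge2}n^{2t}a_n^2$. Assume that
\begin{equation}\label{eq:energy}
\rho(s)<1\qquad\text{and}\qquad\rho(t)<\infty\quad\text{for all }t<r.
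\end{equation}
Let $g_1,g_2,\dots$ be waves with $|\hat g_k(1)|=1$ and $|\hat g_k(n)|\le a_n$ for $n\ge2$. Then there are phases $\theta_k\in[0,1]$ such that
\begin{equation}\label{eq:sys1}
\{k^{-t}u_k,\ k^{-t}v_k\colon k\in\N\}
\end{equation}
is a Riesz basis of $W_0^t([0,1])$ for every $0\le t\le s$, with constants depending only on $s$, $r$, and $(a_n)$. Moreover, \eqref{eq:sys1} satisfies the upper estimate in \eqref{eq:Riesz} in $W^t$ for every $0\le t<r$, with a constant depending also on $t$.
\end{thm}

We first translate the theorem into a statement about matrices. For $k\in\N$, let $\chi(k)\in\{-1,1\}$ be congruent modulo 4 to the odd part of $k$. Then $\chi(nk)=\chi(n)\chi(k)$ for all $n,k$. We define the lower triangular matrix $T=(T_{m,k})_{m,k\in\N}$ by
\begin{equation}\label{eq:T}
T_{nk,k}:=\hat g_k\bigl(\chi(nk)n\bigr)\,e\bigl(\chi(nk)n\theta_k\bigr),\qquad T_{m,k}:=0\quad\text{if }k\nmid m.
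\end{equation}
Its $k$-th column depends only on $\theta_k$, and we have $|T_{k,k}|=1$ and $|T_{nk,k}|\le a_n$ for $n\ge 2$. For any matrix $A$, we write
\[
A_t:=\bigl((m/k)^tA_{m,k}\bigr)_{m,k},
\]
and $\|A\|\in[0,\infty]$ denotes the operator norm on the complex space $\ell_2$.

Consider a finite sum $f=\sum_k k^{-t}(\alpha_ku_k+\beta_kv_k)$ and put $z_k=\alpha_k-i\chi(k)\beta_k$. If $n$ is odd, then $\chi(nk)n\equiv\chi(k)\pmod 4$, and hence $e(-\chi(nk)n/4)=-i\chi(k)$. Expanding $u_k$ and $v_k$ into Fourier series therefore gives
\begin{equation}\label{eq:coord}
m^t\hat f\bigl(\chi(m)m\bigr)=(T_tz)_m,\qquad m\in\N.
\end{equation}
Since $\hat f(-m)=\overline{\hat f(m)}$, the map $f\mapsto\sqrt2\,\bigl(m^t\hat f(\chi(m)m)\bigr)_{m\in\N}$ is a real-linear isometry of $W_0^t([0,1])$ onto $\ell_2$. Thus the upper estimate in \eqref{eq:Riesz} holds for \eqref{eq:sys1} if and only if $T_t$ is bounded. The system is a Riesz basis if and only if $T_t$ is also boundedly invertible, and then we can take
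\begin{equation}\label{eq:const}
C=2\|T_t\|^2\qquad\text{and}\qquad c=2\|T_t^{-1}\|^{-2}.
\end{equation}
Note that $T$ always has a lower triangular inverse matrix, and that $(T^{-1})_t=(T_t)^{-1}$.

We need two tools. The first one is standard.

\begin{lem}\label{lem:interp}
Let $A$ be a finite or infinite lower triangular matrix. Then $\|A_t\|$ is non-decreasing in $t\in\R$, and
\[
\|A_t\|\le\|A_{t_0}\|^{1-\vartheta}\|A_{t_1}\|^{\vartheta}\qquad\text{for }t=(1-\vartheta)t_0+\vartheta t_1,\quad 0<\vartheta<1.
\]
\end{lem}

\begin{proof}
The norm of an infinite matrix is the supremum of the norms of its upper left corners, so we may assume that $A$ is finite and non-zero. The function $\zeta\mapsto A_\zeta$ is entire. Moreover, $\|A_\zeta\|=\|A_{\operatorname{Re}\zeta}\|$, because the two matrices are conjugate by a diagonal unitary matrix. By the three lines theorem, $\log\|A_t\|$ is convex. As $A$ is lower triangular, this function is bounded above for $t\le 0$, and hence it is non-decreasing.
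\end{proof}

The second tool is the core of the argument. It is proved in Section \ref{sec:selection}.

\begin{prop}\label{prop:select}
Let $0\le\rho<1$. Let $A$ and $X$ be complex random matrices of sizes $N\times N$ and $N'\times N$ that take finitely many values, and let $Y=\binom{A}{X}$. Assume that
\begin{enumerate}
\item[(a)] the columns of $Y$ are independent, and $\E\,Y_{i,k}\overline{Y_{j,k}}=0$ whenever $i\ne j$;
\item[(b)] $A$ is lower triangular with $|A_{k,k}|=1$ for all $k$;
\item[(c)] all row and column sums of $(\E|A_{i,k}|^2)$ are at most $1+\rho$, and all row and column sums of $(\E|X_{i,k}|^2)$ are at most $1$.
\end{enumerate}
Then, with positive probability,
\begin{equation}\label{eq:pencil}
\|z\|_2^2+\|Xz\|_2^2\le\Gamma^2\,\|Az\|_2^2\quad\text{for all }z\in\mathbb C^N,\qquad\text{where }\Gamma^2:=\frac{24}{(1-\rho)^3}.
\end{equation}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:uni}]
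Fix $s<t_1<t_2<\cdots$ with $t_j\to r$, and put $\gamma_j:=\bigl(2^j(1+\rho(t_j))\bigr)^{-1/2}$. We denote by $T^{[N]}$ the upper left $N\times N$ corner of $T$.

\emph{Step 1.} Fix $N$, and let $\theta_1,\dots,\theta_N$ be independent and uniformly distributed on $\{\ell/(2N+1):0\le\ell\le 2N\}$. Let $D_1,\dots,D_N$ be diagonal $N\times N$ matrices whose diagonal entries are uniform random signs, independent of each other and of the phases. We take $A=T_s^{[N]}$, and we form $X$ by stacking the blocks
\[
\gamma_j\,T^{[N]}_{t_j}D_j,\qquad j=1,\dots,N.
\]
The columns of $Y$ are independent. For fixed $k$, the integers $\chi(nk)n$ with $nk\le N$ are distinct modulo $2N+1$. This gives (a) for two entries in the same block, where we count $A$ as a block. For entries in different blocks, (a) holds because of the random signs. Condition (b) is clear. Each ratio $n=m/k$ occurs at most once in a row or column. Hence the row and column sums of $(|(T_t)_{m,k}|^2)$ are at most $1+\rho(t)$, and (c) holds with $\rho=\rho(s)$.

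By Proposition \ref{prop:select}, there are phases $\theta_1,\dots,\theta_N$ with
\begin{equation}\label{eq:relative}
\bigl\|(T_s^{[N]})^{-1}\bigr\|\le\Gamma\qquad\text{and}\qquad\bigl\|T^{[N]}_{t_j}\bigr\|\le\frac{\Gamma}{\gamma_j}\bigl\|T_s^{[N]}\bigr\|,\quad j=1,\dots,N.
\end{equation}

\emph{Step 2.} We turn the relative bound in \eqref{eq:relative} into an absolute one. For fixed $n$, the entries in the positions $(nk,k)$ form a weighted shift. The triangle inequality and the Cauchy--Schwarz inequality thus give, for any phases,
\[
\bigl\|T^{[N]}_{s-1}\bigr\|\le1+\sum_{n\ge2}n^{s-1}a_n\le1+\rho(s)^{1/2}\Bigl(\sum_{n\ge2}n^{-2}\Bigr)^{1/2}\le2.
\]
With $h=t_1-s$, Lemma \ref{lem:interp} and \eqref{eq:relative} yield
\[
\bigl\|T_s^{[N]}\bigr\|^{1+h}\le\bigl\|T^{[N]}_{s-1}\bigr\|^{h}\,\bigl\|T^{[N]}_{t_1}\bigr\|\le2^h\,\frac{\Gamma}{\gamma_1}\,\bigl\|T_s^{[N]}\bigr\|.
\]
Therefore $\|T_s^{[N]}\|\le B:=2(\Gamma/\gamma_1)^{1/h}$, which does not depend on $N$.

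\emph{Step 3.} The phases found so far depend on $N$. By a diagonal argument, we choose a subsequence of $N$'s along which the $k$-th phase converges for every $k$, and we define $T$ with the limits. For $L\le N$, the matrices $T_t^{[L]}$ and $(T_t^{[L]})^{-1}$ are corners of $T_t^{[N]}$ and $(T_t^{[N]})^{-1}$, and they depend continuously on $\theta_1,\dots,\theta_L$. Letting first $N\to\infty$ and then $L\to\infty$, we obtain
\[
\|T_s\|\le B,\qquad\|T_s^{-1}\|\le\Gamma,\qquad\|T_{t_j}\|\le\Gamma B/\gamma_j\quad\text{for all }j.
\]
The monotonicity in Lemma \ref{lem:interp}, applied to $T$ and to $T^{-1}$, and \eqref{eq:const} complete the proof.
\end{proof}

\begin{rem}\label{rem:sharp}
The condition $\rho(s)<1$ cannot be weakened to $\rho(s)\le1$. Let $g_k(x)=2\cos(2\pi x)+2\cdot3^{-s}\cos(6\pi x)$ for all $k$. The non-zero entries of $T_s$ then lie in the positions $(k,k)$ and $(3k,k)$ and have modulus one. Whatever the phases are, we can successively choose unimodular $z_1,z_3,\dots,z_{3^{L-1}}$ such that $T_sz$ vanishes except at $1$ and $3^L$. Then $\|z\|_2^2=L$, but $\|T_sz\|_2^2=2$.
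\end{rem}

\begin{rem}
For the square wave we can take $a_n=1/n$ for odd $n$ and $a_n=0$ otherwise, so that $\rho(0)=\pi^2/8-1<1$ and $r=1/2$. Hence there are phases for which
\[
\{1\}\cup\{\sgn\cos2\pi(kx+\theta_k),\ \sgn\sin2\pi(kx+\theta_k)\colon k\in\N\}
\]
is a Riesz basis of $L_2([0,1])$. Without the phases this is false, by the criterion of \cite{HLS}.
\end{rem}

\subsection{Selection of the phases}\label{sec:selection}

A polynomial with real coefficients is \emph{real stable} if it is identically zero or has no zero at which all variables have positive imaginary part. We use the following facts from \cite{MSS2}, numbered as in the arXiv version.
\begin{enumerate}
\item[(F1)] (Lemma 4.2 and the proof of Theorem 4.1.) Let $y_1,\dots,y_N$ be independent random vectors with finitely many values, and let $\Sigma_k=\E\,y_ky_k^*$. For every square matrix $E$ of the same size,
\[
\E\det\Bigl(E-\sum_ky_ky_k^*\Bigr)=\prod_k(1-\partial_{z_k})\det\Bigl(E+\sum_kz_k\Sigma_k\Bigr)\Big|_{z=0}.
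\]
\item[(F2)] (Propositions 3.6 and 3.9, Corollary 3.8.) For positive semidefinite matrices $\Sigma_k$, the polynomial $\det(\sum_kz_k\Sigma_k)$ is real stable. Real stability is preserved by $1-\partial_{z_k}$ and by substituting a real number for a variable.
\item[(F3)] (Lemmas 3.2 and 3.5.) Let $p_1,\dots,p_\ell$ be monic polynomials of the same degree, all of whose convex combinations have only real roots. If $p$ is a convex combination with positive weights, then the largest root of some $p_i$ is at most the largest root of $p$.
\end{enumerate}
As in \cite{GG,MSS1}, an expected determinant will turn out to be a matching polynomial. We estimate its roots with the vertex recursion of Heilmann and Lieb \cite{HL}.

\begin{proof}[Proof of Proposition \ref{prop:select}]
Consider the random polynomial
\[
p(x):=\det(xA^*A-I-X^*X).
\]
Since $|\det A|=1$, it is the characteristic polynomial of $(A^{-1})^*(I+X^*X)A^{-1}$. Thus $p$ is monic of degree $N$, and \eqref{eq:pencil} says that its largest root is at most $\Gamma^2$.

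\emph{Step 1.} We reduce the problem to $\E p$. Let $E=\operatorname{diag}(\xi I_N,\xi'I_{N'})$. By (F1) and (F2), applied to the columns of $Y$, the polynomial $\E\det(E-YY^*)$ is real stable in $(\xi,\xi')$. For $\xi'=-1$ and $\xi\ne0$ we have
\[
\det(E-YY^*)=\det E\cdot\det(I-Y^*E^{-1}Y)=(-1)^{N+N'}\xi^Np(1/\xi).
\]
Hence $\xi^N\,\E p(1/\xi)$ is a non-zero real stable polynomial in $\xi$, and so $\E p$ has only real roots.

This argument used only (b) and the independence of the columns. It remains valid if we fix the first $k-1$ columns and give the $k$-th column an arbitrary distribution on its possible values. By (F3), we can therefore fix the columns one after another without increasing the largest root of the conditional expectation of $p$. It remains to show that
\begin{equation}\label{eq:goal}
\E p(x)>0\qquad\text{for all }x\ge\Gamma^2 .
\end{equation}

\emph{Step 2.} We compute $\E p(x)$ for a fixed $x\ge\Gamma^2$. With $G=\operatorname{diag}(xI_N,-I_{N'})$, the expansion into principal minors and the Cauchy--Binet formula give
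\[
p(x)=(-1)^N\det(I-Y^*GY)=(-1)^N\sum_{\#S=\#J}\ \prod_{i\in S}(-G_{i,i})\cdot|\det Y_{S,J}|^2,
\]
where $S$ runs over sets of rows and $J$ over sets of columns. By (a), all mixed terms in $|\det Y_{S,J}|^2$ have expectation zero. Hence $\E|\det Y_{S,J}|^2$ is the sum of $\prod_{k\in J}\E|Y_{\pi(k),k}|^2$ over all bijections $\pi:J\to S$.

We introduce vertices $r_1,\dots,r_N$ for the rows of $A$, vertices $b_1,\dots,b_{N'}$ for the rows of $X$, and vertices $c_1,\dots,c_N$ for the columns. Each row is joined to each column by an edge, whose weight $w$ is the expected squared modulus of the corresponding entry of $Y$. Thus $w(r_k,c_k)=1$. By (c), the other edges between the $r$'s and the $c$'s have total weight at most $\rho$ at each vertex. The edges between the $b$'s and the $c$'s have total weight at most $1$ at each vertex.

Put $\mu(r_k)=-1/x$ and $\mu(b_i)=\mu(c_k)=1$. For a set $V$ of vertices, let
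\[
Z(V):=\sum_{\mathcal M}\ \prod_{\{v,v'\}\in\mathcal M}w(v,v')\prod_{v\in V\text{ not covered by }\mathcal M}\mu(v),
\]
where $\mathcal M$ runs over all matchings within $V$, including the empty one. Since $(-1)^N(-x)^j=x^N(-1/x)^{N-j}$, we have shown that $\E p(x)=x^NZ(V_0)$, where $V_0$ is the set of all vertices. Sorting the matchings by the partner of a vertex $v\in V$ gives
\begin{equation}\label{eq:rec}
Z(V)=\mu(v)Z(V-v)+\sum_{v'\in V,\ v'\sim v}w(v,v')\,Z(V-v-v').
\end{equation}

\emph{Step 3.} We put
\[
\tau=\frac{1-\rho}2,\qquad q=\rho+\tau=1-\tau,\qquad\lambda=\frac3\tau,\qquad\delta=\frac{\tau^2}3 .
\]
Then $1/x\le\Gamma^{-2}=\tau\delta$, and consequently
\begin{equation}\label{eq:param}
3+\rho\lambda=q\lambda,\qquad 1/x+\rho\delta\le q\delta,\qquad1-q^2\lambda\delta\ge q .
\end{equation}
Call $V$ \emph{admissible} if $r_k\in V$ implies $c_k\in V$. We prove by induction on $\#V$ that every admissible $V$ satisfies
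\begin{enumerate}
\item[(i)] $Z(V)>0$,
\item[(ii)] $Z(V-r_k)\le\lambda Z(V)$ for all $r_k\in V$,
\item[(iii)] $Z(V-c_k)\ge-\delta Z(V)$ for all $c_k\in V$,
\item[(iv)] $Z(V-b_i)\le2Z(V)$ for all $b_i\in V$.
\end{enumerate}
As $V_0$ is admissible, (i) implies \eqref{eq:goal}.

If $V$ contains no $r_k$, then all terms of $Z(V)$ are non-negative, and the empty matching contributes $1$. This gives (i) in that case and starts the induction. Now let $r_k\in V$. The sets $V'=V-r_k$ and $V''=V-r_k-c_k$ are admissible and smaller than $V$. We apply \eqref{eq:rec} to $V'$ at $c_k$ and use (ii) and (iv) for $V''$. This gives
\begin{equation}\label{eq:ind1}
Z(V')\le(1+\rho\lambda+2)Z(V'')=q\lambda Z(V'').
\end{equation}
Next, we apply \eqref{eq:rec} to $V$ at $r_k$. By (iii) for $V'$, \eqref{eq:param}, and \eqref{eq:ind1},
\begin{align}
Z(V)&=Z(V'')-\frac1xZ(V')+\sum_{c_\ell\in V,\ \ell\ne k}w(r_k,c_\ell)Z(V'-c_\ell)\notag\\
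&\ge Z(V'')-q\delta Z(V')\ge(1-q^2\lambda\delta)Z(V'')\ge qZ(V'').\label{eq:ind2}
\end{align}
This proves (i) and, together with \eqref{eq:ind1}, also (ii).

To prove (iii), let $c_k\in V$. If $r_k\notin V$, then $V-c_k$ is admissible and $Z(V-c_k)>0$. Otherwise, we apply \eqref{eq:rec} to $V-c_k$ at $r_k$. By (iii) for $V''$ and \eqref{eq:ind2},
\[
Z(V-c_k)=-\frac1xZ(V'')+\sum_{c_\ell\in V''}w(r_k,c_\ell)Z(V''-c_\ell)\ge-q\delta Z(V'')\ge-\delta Z(V).
\]
Finally, \eqref{eq:rec} at $b_i$ and (iii) for the admissible set $V-b_i$ give $Z(V)\ge(1-\delta)Z(V-b_i)$. Since $\delta\le1/2$, this proves (iv).
\end{proof}

\subsection{Multivariate Sobolev classes}

For $M\in4\N$, let $P_M$ be the piecewise linear function that interpolates $\cos(2\pi x)$ at the points $j/M$, $j\in\Z$. It is a wave bounded by one, and $P_4=\CalC$. Writing $P_M$ as a sum of hat functions, we find
\begin{equation}\label{eq:PM}
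\widehat{P_M}(n)=\frac{M^2\sin^2(\pi/M)}{2\pi^2n^2}\quad\text{if }n\equiv\pm1\pmod M,\qquad\widehat{P_M}(n)=0\quad\text{otherwise}.
\end{equation}
Since $4/\pi^2\le\widehat{P_M}(1)\le1/2$, the normalization required in Theorem \ref{thm:uni} changes the Riesz constants only by absolute factors, and we make it tacitly. The function $\rho$ belonging to $P_M$ is
\begin{equation}\label{eq:rhoM}
\rho_M(s):=\sum_{j\ge1}\bigl[(jM-1)^{2s-4}+(jM+1)^{2s-4}\bigr]
<2\int_{1/2}^\infty(My-1)^{2s-4}\,dy=\frac{2\,(M/2-1)^{2s-3}}{M(3-2s)}
\end{equation}
for $s<3/2$, where we used the convexity of the integrand. It is continuous and increasing, and it tends to infinity as $s\to3/2$. We define $s_M$ by $\rho_M(s_M)=1$, in agreement with \eqref{eq:s4}. By \eqref{eq:rhoM},
\[
\frac32-\frac1M<s_M<\frac32 .
\]

\begin{thm}\label{thm:multi}
Let $M_j\in4\N$ and $g_j=P_{M_j}$ for $j\in\N$. With $u_k,v_k$ from \eqref{eq:uv}, consider the system
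\begin{equation}\label{eq:sysd}
\{1\}\cup\bigl\{\|k\|_2^{-t}u_k,\ \|k\|_2^{-t}v_k\colon k\in\Z^d,\ k\succ0\bigr\}.
\end{equation}
\begin{enumerate}
\item[(i)] Let $M_j=M$ for all $j$, and let $0\le s<s_M$. Then there are phases such that \eqref{eq:sysd} is a Riesz basis of $W^t([0,1]^d)$ for all $0\le t\le s$ and all $d\in\N$. The constants depend only on $M$ and $s$. In particular, this holds for the triangle waves \eqref{eq:shifted} if $s<s_4=1.311\ldots$.
\item[(ii)] Let $M_j\to\infty$. Then there are phases such that \eqref{eq:sysd} is a Riesz basis of $W^t([0,1]^d)$ for all $0\le t<3/2$ and all $d\in\N$. The constants do not depend on $d$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1.} Let $d=1$. Part (i) is Theorem \ref{thm:uni} with $r=3/2$.

For (ii), we apply Theorem \ref{thm:uni} with $a_n=n^{-2}$, $s=0$, and $r=3/2$. We obtain phases for which $T_t$ is bounded for every $t<3/2$. Let $K$ be the strictly lower triangular part of $T$, and let $K^{>N}$ be $K$ with its first $N$ columns replaced by zero. Put $m_N=\min_{j>N}M_j$. Splitting $K^{>N}$ into weighted shifts, we see from \eqref{eq:PM} that
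\[
\|K^{>N}\|\le\sum_{n\ge m_N-1}n^{-2}\to0\qquad\text{as }N\to\infty .
\]
For $t<t'<3/2$ we also have $\|K_{t'}^{>N}\|\le\|T_{t'}\|+1$. Lemma \ref{lem:interp} gives $\|K_t^{>N}\|\to0$, so $K_t$ is compact. Thus $T_t$ is the sum of a unitary and a compact operator. It is injective, being lower triangular with non-zero diagonal. By the Fredholm alternative, it is boundedly invertible.

\emph{Step 2.} For general $d$ we split the frequencies according to their directions, as is also done in \cite{ACFS}. Every $m\in\Z^d\setminus\{0\}$ can be written uniquely as $m=j\nu$ with $j\in\Z\setminus\{0\}$, $\nu\succ0$, and $\gcd(\nu)=1$. For each such $\nu$, the map $F\mapsto\|\nu\|_2^{-t}F(\nu\cdot x)$ is an isometry of $W_0^t([0,1])$ into $W_0^t([0,1]^d)$, and the latter space is the orthogonal sum of the ranges. This map sends $j^{-t}u_j$ to $\|j\nu\|_2^{-t}u_{j\nu}$, and likewise for $v_j$. Hence, apart from the constant function, \eqref{eq:sysd} consists of mutually orthogonal copies of the univariate system, one for each range.
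\end{proof}

\subsection{Barron classes}

The same systems also describe the Barron classes.

\begin{thm}\label{thm:Barron}
Let the phases be as in Theorem \ref{thm:multi}. Let $0\le\sigma<s-1/2$ in case (i), and let $0\le\sigma<1$ in case (ii). Then $\BB^\sigma([0,1]^d)$ consists exactly of the functions $f=\alpha_0+\sum_{k\succ0}(\alpha_ku_k+\beta_kv_k)$ for which
\[
|\alpha_0|+\sum_{k\succ0}\|k\|_2^\sigma\,(|\alpha_k|+|\beta_k|)
\]
is finite. This expression is equivalent to $\|f\|_{\BB^\sigma}$, with constants independent of $d$.
\end{thm}

\begin{proof}
The Barron norm is additive over the directions $\nu$, so we may take $d=1$. By \eqref{eq:coord}, we have to show that $T_\sigma$ and $T_\sigma^{-1}$ are bounded on $\ell_1$. Choose $t>\sigma+1/2$ such that $T_t$ and $T_t^{-1}$ are bounded on $\ell_2$. For both $A=T$ and $A=T^{-1}$, we have $A_{m,k}=0$ unless $k\mid m$. The $k$-th column of $A_\sigma$ therefore has the $\ell_1$-norm
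\[
\sum_{n\ge1}n^{\sigma-t}\,|(A_t)_{nk,k}|\le\Bigl(\sum_{n\ge1}n^{2\sigma-2t}\Bigr)^{1/2}\|A_t\|,
\]
and the right-hand side is finite and independent of $k$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

By a \emph{profile} we mean a non-zero continuous, piecewise linear, periodic function $\varphi$ with mean zero. No symmetry is assumed. If its slope jumps by $J_1,\dots,J_M$ at the breakpoints $x_1,\dots,x_M\in[0,1)$, then
\begin{equation}\label{eq:Q}
-4\pi^2n^2\hat\varphi(n)=Q(n):=\sum_{j=1}^MJ_j\,e(-nx_j),\qquad n\in\Z .
\end{equation}
The sequence $|Q(n)|^2$ has the positive mean value $\sum_jJ_j^2$, so $\varphi\notin W^{3/2}$. Also $\varphi\notin\BB^1$, since $\BB^1\subset C^1$. Hence the ranges $t<3/2$ and $\sigma<1$ in case (ii) of Theorems \ref{thm:multi} and \ref{thm:Barron} cannot be enlarged. We now turn to the obstructions below $3/2$.

\subsection{Finitely many profiles}

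\begin{thm}\label{thm:finite}
Let $1\le s<3/2$ and $d\in\N$, and let $\Phi$ be a finite set of profiles. Let $\mathcal I$ be any set of pairs $(\varphi,k)$ with $\varphi\in\Phi$ and $k\succ0$, and consider the family
\begin{equation}\label{eq:family}
\bigl\{\|k\|_2^{-s}\varphi(k\cdot x)\colon(\varphi,k)\in\mathcal I\bigr\}.
\end{equation}
Assume that its span is dense in $W_0^s([0,1]^d)$, or that every $k\succ0$ occurs in $\mathcal I$. Then the upper estimate in \eqref{eq:Riesz} fails in $W^s$. In particular, no family \eqref{eq:family} is a Riesz basis or a frame of $W_0^s([0,1]^d)$.
\end{thm}

We need two classical results on primes, see \cite{IK}. The first is the prime number theorem for the progression $1$ modulo $q$. The second is Vinogradov's theorem that $\sum_{p\le y}e(p\xi)=o(y/\log y)$ for every irrational $\xi$. In this subsection, $p$ denotes a prime.

\begin{lem}\label{lem:primes}
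Let $\varphi$ be a profile, and let $\ell\in\N$ satisfy $\hat\varphi(\ell)\ne0$. Then $\sum_p p\,|\hat\varphi(\ell p)|=\infty$.
\end{lem}

\begin{proof}
Put $\xi_j=-\ell x_j$, and let $q$ be a common denominator of those differences $\xi_i-\xi_j$ that are rational. We group the terms of \eqref{eq:Q} into classes with rational differences. For $n\equiv1\pmod q$, this gives
\[
Q(\ell n)=\sum_\nu B_\nu\,e\bigl((n-1)\xi_\nu\bigr),\qquad\sum_\nu B_\nu=Q(\ell)\ne0,
\]
where $\nu$ runs over representatives of the classes and the $B_\nu$ do not depend on $n$. Vinogradov's theorem remains true for sums over $p\equiv1\pmod q$, because the indicator function of this progression is a linear combination of the functions $e(ap/q)$. The mixed terms in $|Q(\ell p)|^2$ therefore average to zero. Hence the mean of $|Q(\ell p)|^2$ over the primes $p\le y$ with $p\equiv1\pmod q$ tends to $\sum_\nu|B_\nu|^2>0$. Since $Q$ is bounded, we get $\sum_{p\le y}|Q(\ell p)|\ge c\,y/\log y$ with some $c>0$ for all large $y$. By partial summation, $\sum_p|Q(\ell p)|/p=\infty$.
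\end{proof}

The following proof isolates the prime frequencies, an idea that goes back to Bohr's inequality for Dirichlet series \cite{Bohr}.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Each element of \eqref{eq:family} either depends only on $x_1$ or is orthogonal to all functions of $x_1$. We may therefore take $d=1$. Suppose that the upper estimate holds with a constant $C$. By duality,
\begin{equation}\label{eq:Bessel}
\sum_{(\varphi,k)\in\mathcal I}\bigl|\langle h,k^{-s}\varphi(k\,\cdot)\rangle_{W^s}\bigr|^2\le C\|h\|_{W^s}^2
\end{equation}
for all real $h\in W^s$, and hence also for complex $h$.

\emph{Step 1.} For each $\varphi\in\Phi$, fix $\ell_\varphi\in\N$ with $\hat\varphi(\ell_\varphi)\ne0$. By Lemma \ref{lem:primes} and $s\ge1$, there is a finite set $\mathcal P$ of primes, none of which divides any $\ell_\varphi$, such that
\begin{equation}\label{eq:large}
S_\varphi:=\sum_{p\in\mathcal P}(\ell_\varphi p)^s|\hat\varphi(\ell_\varphi p)|>\sqrt{3C\,\#\Phi}\qquad\text{for all }\varphi\in\Phi .
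\end{equation}
Let $r=\#\mathcal P$, and let $F_L$ be the set of the $L^r$ integers $\prod_{p\in\mathcal P}p^{n_p}$ with $0\le n_p<L$.

At least $r^r$ pairs $(\varphi,k)\in\mathcal I$ have $k\in F_r$. This is clear if every $k$ occurs. If the span is dense, we project onto the frequencies in $\pm F_r$. The range has dimension $2r^r$, and $\varphi(k\,\cdot)$ is mapped to zero unless $k\in F_r$, because $F_r$ contains all divisors of its elements. This gives the claim. We can thus fix one $\varphi\in\Phi$ that is paired with at least $r^r/\#\Phi$ elements of $F_r$.

\emph{Step 2.} Write $\ell=\ell_\varphi$ and $b_n=n^s\hat\varphi(n)$. For $p\in\mathcal P$, choose a unimodular $\omega_p$ with $\omega_p\overline{b_{\ell p}}=|b_{\ell p}|$. For $|z|=1$, extend $\gamma_z(p):=z\omega_p$ completely multiplicatively, and put
\[
h_z(x):=\sum_{m\in F_{r+1}}\gamma_z(m)\,(\ell m)^{-s}e(\ell mx).
\]
Then $\|h_z\|_{W^s}^2=(r+1)^r\le3r^r$. Every $k\in F_r$ is coprime to $\ell$, so that
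\[
\langle h_z,k^{-s}\varphi(k\,\cdot)\rangle_{W^s}=\gamma_z(k)\sum_{n:\ nk\in F_{r+1}}\gamma_z(n)\,\overline{b_{\ell n}} .
\]
The last sum is a polynomial in $z$. Since $pk\in F_{r+1}$ for all $p\in\mathcal P$, its linear coefficient is $S_\varphi$. The mean of its squared modulus over the unit circle is therefore at least $S_\varphi^2$. Averaging \eqref{eq:Bessel} over $z$, we arrive at
\[
\frac{r^r}{\#\Phi}\,S_\varphi^2\le3C\,r^r,
\]
which contradicts \eqref{eq:large}.
\end{proof}

\begin{rem}
With $\Phi=\{\CalC,\CalS\}$, the theorem confirms the conjecture in \cite[Remark 1]{SUV}. This special case can also be read off from \cite{HLS}, since the associated Dirichlet series $\sum_{n\text{ odd}}n^{s-2-z}$ is not bounded on $\operatorname{Re}z>0$. Theorem \ref{thm:finite} allows the profile to change with $k$ in an arbitrary way, so that no single Dirichlet series describes the family. In particular, for $s\ge1$ the phases in Theorem \ref{thm:multi}(i) must take infinitely many values modulo one.
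\end{rem}

\begin{rem}\label{rem:random}
Independent phases, uniformly distributed on $[0,1]$, fail almost surely if $g_k=P_M$ and $s\ge1$. Indeed, consider the Gram matrix in $W^s$ of the functions $k^{-s}u_k,k^{-s}v_k$ with $k\in\{q,2q,\dots,Nq\}$. It is a continuous function of $(\theta_q,\dots,\theta_{Nq})$, and this function does not depend on $q$. By Theorem \ref{thm:finite}, its norm at the origin tends to infinity with $N$. The index sets for $q=(N+1)^j$, $j\in\N$, are disjoint. Almost surely, the phases on some of them come arbitrarily close to the origin.
\end{rem}

\subsection{The number of breakpoints}

We now allow a different pair of profiles at every frequency. Let $\kappa_s(M)$ be the infimum of $\sqrt{C/c}$ over all Riesz bases of $W_0^s([0,1])$ of the form
\begin{equation}\label{eq:general}
\{k^{-s}\varphi_k(kx),\ k^{-s}\psi_k(kx)\colon k\in\N\},
\end{equation}
where $\varphi_k$ and $\psi_k$ are profiles with at most $M$ breakpoints per period. We put $\kappa_s(M)=\infty$ if there is no such basis.

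\begin{thm}\label{thm:kappa}
Let $0\le s<3/2$, $M\ge2$, and $\Delta:=M^{s-2}/\sqrt{3-2s}$. Then
\[
\kappa_s(M)\ge1+\Delta/288 .
\]
If $M\in4\N$ and $\Delta\le1/48$, then $\kappa_s(M)\le1+96\Delta$, and this bound is achieved by shifts of $P_M$.
\end{thm}

\begin{proof}
\emph{Step 1.} Let \eqref{eq:general} be a Riesz basis, and fix any $k$. Let $V$ be the space of all $f\in W^s_0$ with $\hat f(m)=0$ for $|m|\le k$. The basis elements with index larger than $k$ lie in $V$. Their closed span has codimension $2k$, as does $V$, and so the two spaces coincide.

Split $f=k^{-s}\varphi_k(k\,\cdot)=f_1+f_2$, where $f_1$ contains the frequencies $\pm k$ and $f_2\in V$. Then $f_1\ne0$ because $f\notin V$, and $f_2\neq 0$ because $f$ is piecewise linear. Put $\lambda=\|f\|/\|f_2\|$ and $\eta=\|f_2\|/\|f_1\|$, with all norms taken in $W^s$. The coefficient sequences of $f+\lambda f_2$ and $f-\lambda f_2$ have the same $\ell_2$-norm. Since $\langle f,f_2\rangle=\|f_2\|^2$, we obtain
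\[
\frac Cc\ge\frac{\|f+\lambda f_2\|^2}{\|f-\lambda f_2\|^2}=\frac{\|f\|+\|f_2\|}{\|f\|-\|f_2\|}=\frac{(\|f\|+\|f_2\|)^2}{\|f_1\|^2}\ge(1+\eta)^2 .
\]

\emph{Step 2.} We bound $\eta$ from below. Apply \eqref{eq:Q} to $\varphi_k$, rescaled so that $|Q(1)|=1$. Then $Q(0)=0$ and $\eta^2=\sum_{n\ge2}n^{2s-4}|Q(n)|^2$. Let $B_h$ be the convolution of three copies of $h^{-1}\mathbf 1_{[0,h]}$, and let $G_h$ be the periodization of $\sum_jJ_jB_h(x-x_j)$. Its support in $[0,1]$ has measure at most $3Mh$, and
\[
|\widehat{G_h}(n)|^2=|Q(n)|^2\,\Omega(nh),\qquad\Omega(y):=\Bigl(\frac{\sin\pi y}{\pi y}\Bigr)^6 .
\]
By the Cauchy--Schwarz inequality,
\[
\Omega(h)\le\|G_h\|_1^2\le3Mh\,\|G_h\|_2^2=6Mh\sum_{n\ge1}|Q(n)|^2\,\Omega(nh).
\]
For $0<h\le h_0:=1/(12M)$ we have $6Mh\le1/2$ and $\Omega(h)\ge1/2$. Moving the term with $n=1$ to the left gives
\[
\sum_{n\ge2}|Q(n)|^2\,\Omega(nh)\ge\frac{h_0}{2h}.
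\]
We multiply by $h^{3-2s}$ and integrate over $(0,h_0)$. Since $\int_0^\infty y^{3-2s}\Omega(y)\,dy\le2$, the result is
\[
2\eta^2\ge\frac{h_0^{4-2s}}{2(3-2s)} .
\]
Hence $\eta\ge\Delta/288$, which proves the lower bound.

\emph{Step 3.} For the upper bound we use \cite[Theorem 1.4]{MSS2}. It states, in particular, that independent random vectors $y_k$ with finitely many values, $\sum_k\E\,y_ky_k^*=I$, and $\E\|y_k\|_2^2\le1$ satisfy $\|\sum_ky_ky_k^*\|\le4$ with positive probability.

Let $g_k=P_M$, and take random phases as in Step 1 of the proof of Theorem \ref{thm:uni}. Let $K$ be the strictly lower triangular part of $T$, and let $y_1,\dots,y_N$ be the columns of $\rho_M(s)^{-1/2}K_s^{[N]}$. Then $\|y_k\|_2\le1$, and $\sum_k\E\,y_ky_k^*$ is diagonal with entries in $[0,1]$. We complete this sum to $I$ by adding deterministic multiples of the unit vectors. The cited theorem gives phases with $\|K_s^{[N]}\|\le2\sqrt{\rho_M(s)}$. Passing to the limit as before, we obtain phases with
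\begin{equation}\label{eq:small}
\|K_s\|\le2\sqrt{\rho_M(s)} .
\end{equation}
By \eqref{eq:rhoM} and $M/2-1\ge M/4$, we have $\rho_M(s)\le128\Delta^2$, and so $\|K_s\|\le24\Delta\le1/2$. Since $T_s-K_s$ is unitary,
\[
\|T_s\|\,\|T_s^{-1}\|\le\frac{1+24\Delta}{1-24\Delta}\le1+96\Delta .\qedhere
\]
\end{proof}

\begin{rem}
As $s\to3/2$, the least $M$ with $\kappa_s(M)\le2$ is thus of exact order $1/(3-2s)$. Since $k$ was arbitrary in Step 1, the lower bound holds even if only one of the profiles has at most $M$ breakpoints.
\end{rem}

\begin{rem}
The estimate \eqref{eq:small} alone yields a Riesz basis if $\rho_M(s)<1/4$. For the triangle waves this barely includes $s=1$, where $\rho_4(1)=\pi^2/8-1=0.2337\ldots$. It gives the explicit bound $\sqrt{C/c}<60$ in $W_0^1([0,1]^d)$ for all $d$. Proposition \ref{prop:select} is what raises $1/4$ to the value $1$, which is sharp by Remark \ref{rem:sharp}.
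\end{rem}

\section{Approximation by ANNs}\label{sec:ANN}

As in \cite{SUV}, let $\Upsilon_d^{W,L}$ be the set of functions on $[0,1]^d$ computed by feed-forward $\ReLU$ networks with $L$ hidden layers of width $W$. We first check that the construction of \cite{DD,SV} accommodates the phases.

\begin{lem}\label{lem:ANN}
Let $M\in4\N$, $k\in\Z^d\setminus\{0\}$, and $\theta\in\R$. Then $P_M(k\cdot x+\theta)\in\Upsilon_d^{2,L}$ with $L\le\log_2\|k\|_1+M/2$. Only the biases of the first layer depend on $\theta$.
\end{lem}

\begin{proof}
We may assume that $0\le\theta<1$. Put $m=\lfloor\log_2\|k\|_1\rfloor+1$ and
\[
y=2^{-m}\Bigl(k\cdot x+\theta+\sum_j\max\{-k_j,0\}\Bigr)\in[0,1].
\]
Let $H(y)=2\ReLU(y)-4\ReLU(y-1/2)$ be the hat function. On $[0,1]$ we have $\CalC=1-2H$ and $\CalC(2y)=\CalC(H(y))$. Hence $\CalC(k\cdot x+\theta)=\CalC(2^my)=1-2H^{\circ(m+1)}(y)$, which uses $m+1$ layers.

Furthermore, $P_M=h\circ\CalC$ with $h(y)=P_M((1-y)/4)$ on $[-1,1]$. We extend $h$ linearly to an increasing bijection of $\R$. As $h$ is odd, the origin is not a breakpoint, and so there are at most $M/2-2$ breakpoints. If $h_1$ has a single breakpoint and agrees with $h$ near it, then $h\circ h_1^{-1}$ has one breakpoint fewer than $h$. By induction, $h$ is a composition of an affine map and at most $M/2-2$ maps with one breakpoint. Each of these needs one layer of width two.
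\end{proof}

Let $N(R,d)$ be the number of $k\in\Z^d$ with $\|k\|_2\le R$. The next result extends the Sobolev approximation theorem of \cite[Section 3.1]{SUV} from $s<1$ to $s<3/2$.

\begin{thm}\label{thm:ANN}
Let $0<s<3/2$, and choose $M\in4\N$ with $s_M>s$. Then there is a constant $C'$, depending only on $s$ and $M$, with the following property. For all $d\in\N$, $R\ge1$, and $f\in W^s([0,1]^d)$ there is $f_R\in\Upsilon_d^{W,L}$ with
\[
W\le2N(R,d)\qquad\text{and}\qquad L\le M/2+\log_2\bigl(R\min\{R,\sqrt d\}\bigr)
\]
such that
\[
\|f-f_R\|_{W^t}\le C'R^{t-s}\|f\|_{W^s}\qquad\text{for all }0\le t\le s .
\]
The hidden layers do not depend on $f$, and the output layer depends linearly on $f$.
\end{thm}

\begin{proof}
Expand $f=\alpha_0+\sum_{k\succ0}(\alpha_ku_k+\beta_kv_k)$ in the basis from Theorem \ref{thm:multi}(i), and let $f_R$ be the partial sum over $\|k\|_2\le R$. Then
\[
\|f-f_R\|_{W^t}^2\le C\sum_{\|k\|_2>R}\|k\|_2^{2t}(\alpha_k^2+\beta_k^2)\le\frac Cc\,R^{2t-2s}\|f\|_{W^s}^2 .
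\]
We compute the $N(R,d)-1$ non-constant terms of $f_R$ in parallel by Lemma \ref{lem:ANN}, and we equalize their depths using $y=\ReLU(y)-\ReLU(-y)$. The bound on $L$ follows from $\|k\|_1\le\min\{\|k\|_2^2,\sqrt d\,\|k\|_2\}$ for $k\in\Z^d$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Systems of dilated functions}

The criteria in \cite{ACFS,BS,HLS} rest on the fact that the synthesis operator of a dilation system commutes with dilations, which turns it into a multiplier of Dirichlet series. The simplest sufficient condition of this kind, used in \cite{BS,KLSV}, reads $\sum_{n\ge2}n^sa_n<1$ in our notation. Phases destroy the commutation. In exchange, Theorem \ref{thm:uni} replaces this $\ell_1$-condition by the $\ell_2$-condition \eqref{eq:energy}. For piecewise linear functions the difference matters, since the first sum diverges from $s=1$ on and the second only from $s=3/2$ on. We are not aware of an earlier use of phases for this purpose.

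\subsection{Neural networks}

Piecewise linear Riesz bases of $W^s([0,1])$ for $s<3/2$ are classical if localization is allowed, for example spline wavelets \cite{Meyer}. Step 2 of the proof of Theorem \ref{thm:multi} would carry them over to higher dimensions. After normalization in $L_2$, however, they are not uniformly bounded. Our bases keep the nonlocal form of $\cR_d$, with two functions per frequency, all bounded by one. This boundedness is what the sparse recovery argument in \cite[Section 5]{SUV} relies on.

For fixed $d$, the approximation order in Theorem \ref{thm:ANN} is the classical one. Comparable rates for ANNs are known from local constructions \cite{GKP,Y17}, and faster ones are possible if the weights may depend discontinuously on $f$ \cite{S23}. What Theorem \ref{thm:ANN} adds is that the networks are partial sums of one expansion, which for $s\ge1$ is stable in both $L_2$ and $W^1$, uniformly in $d$. For instance, the Galerkin matrices of $-\Delta$ on $W^1_0$ with respect to the normalized shifted triangle waves have condition numbers bounded independently of $R$ and $d$. Without the phases, they tend to infinity with $R$ by Theorem \ref{thm:finite}.

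\subsection{Open problems}

We do not know whether $s_4$ is the exact threshold for the triangle waves themselves. Our results leave the range $s_4\le s<3/2$ open for them, and Theorem \ref{thm:kappa} shows only that their constants must degenerate as $s\to3/2$. We also do not know whether one sequence of phases serves all $s<s_4$ at once. Finally, the proof of Theorem \ref{thm:uni} gives neither a formula for the phases nor an efficient way to compute them. In view of Remark \ref{rem:random}, an explicit sequence would be of interest even for $s=1$.

\end{document}
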